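# A Sharp Gain Threshold for Global Frequency Regulation in Lossless Microgrids with Decentralised Secondary Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a droop controlled microgrid with decentralised leaky integrators, reducing the leak reduces the average frequency error. We determine when it also reduces the error of every inverter, from every initial condition, whether or not a synchronous solution exists. The network is connected and lossless, with constant voltages and loads. For identical controllers with integrator constant $k$, the answer depends only on $k\rho$, where $\rho$ is a network constant that equals the largest Laplacian eigenvalue on radial networks.

If $k\rho\le1$, all ultimate frequency errors tend to zero with the leak and the measurement bias. If $k\rho>1$, then for large loads in almost every direction, every trajectory has recurrent frequency spikes whose height does not vanish with the leak. Arbitrarily small biases in almost every direction have the same effect at any load, once the leak is small enough. We also find the exact order of the worst-case error near the threshold, which is governed on every network by the exponents $3/5$ and $3/2$. The necessary and sufficient condition extends to non-identical gains and to buses with inertia.

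## I. Introduction

Frequency control in an islanded microgrid is usually arranged in layers [9]. A primary droop loop balances the load at the price of a frequency offset, and a secondary loop removes most of that offset. The secondary loop is customarily tuned to be much slower than the primary one. It can be implemented without communication by giving each inverter a leaky integrator of its own frequency error [1].

Heidari, Seron and Braslavsky [10] analysed this scheme without separating the two time scales. For identical controllers, they showed that the *average* frequency error converges to a value that vanishes with the leak $\epsilon$, whatever the integrator constant $k$. They bounded the remaining modes for initial states in a certain region, under a condition on the loads. See also their later paper [11].

Weitenberg et al. [17] treated non-identical gains and inertia. They proved that a small leak puts the synchronous frequency in any prescribed band. They also proved local exponential stability, and input-to-state stability with restrictions on the initial state and the measurement bias. These results assume that a synchronous solution exists. With no leak and no bias, convergence is global for all loads and gains [18], [17]. However, without a leak, any unequal biases destroy all synchronous solutions [5, Proposition 1]. For droop control without a secondary loop, sufficient conditions for almost global synchronisation of radial networks are given in [15].

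These results leave a question open. A small leak or bias perturbs a system whose frequencies always converge to the nominal value. *Do the individual frequencies then always end up close to nominal?* This property matters most when synchronism has been lost, and it cannot be read from the average.

We show that the answer is positive exactly when the secondary loop is fast enough. For lossless networks with constant voltages and identical controllers, we identify a network constant $\rho$ and prove the following, with $\kappa=k\rho$.

1. For $\kappa\le1$, the ultimate root mean square frequency error tends to zero with the leak and the bias, for all loads and initial states. The bound is explicit, and its numerical constants do not depend on the network (Theorem 3.2).
2. For $\kappa>1$, every trajectory has recurrent spikes of at least a fixed height, provided that the load is large or the bias dominates the leak, and its direction avoids a null set (Theorem 3.7 and Corollary 3.8).
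3. For $\kappa$ near $1$ and no bias, the worst ultimate error over a sufficiently large ball of loads has the exact order
$$\frac{\epsilon}{(1-\kappa)_++\epsilon^{2/5}}+(\kappa-1)_+^{3/2}$$
on every connected network (Theorem 3.10).

Theorem 3.11 extends the necessary and sufficient condition to the model of [17]. On a radial network, $\kappa\le1$ says that the secondary loop is at least as fast as the fastest primary mode. Thus the customary time-scale separation is incompatible with this form of regulation.

For two buses the closed loop has the form of the Prandtl–Tomlinson friction model, and $\kappa>1$ is its classical stick-slip criterion [14], [16]. Effective versions of that criterion for many degrees of freedom have been proposed and tested by simulation [7]. In a network, loss of convexity does not by itself force a jump, because a trajectory might pass around the nonconvex region or follow an unstable branch. The main part of our proof excludes these possibilities, using Ax's transcendence theorem [2] and dimension theory.

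*Notation and Definitions:* The network is a connected graph on $n\ge2$ buses, with weights $a_{ij}=a_{ji}>0$ on its lines and $a_{ij}=0$ otherwise. Its Laplacian is $L$, the largest eigenvalue of $L$ is $\mu_n$, and $\Delta\doteq\max_i\sum_ja_{ij}$. We write $|x|$ for the Euclidean norm, $\|x\|\doteq|x|/\sqrt n$ for the root mean square norm, and $s_+\doteq\max\{s,0\}$. The Jacobian of a map $\Phi$ is $D\Phi$, the adjugate of a matrix $A$ is $\operatorname{adj}A$, and $\mathcal H^r$ is $r$-dimensional Hausdorff measure. A subset of $\mathbb R^n$ is *periodic* if it is invariant under translation by $2\pi\mathbb Z^n$.

## II. Decentralised Droop Control Model with Measurement Bias

We use the model of [10], with a constant bias $\eta_i$ in each frequency measurement as in [5], [17]:
$$d_i\dot\theta_i=P_i^*-P_{e,i}(\theta)-p_i,\qquad k_i\dot p_i=\dot\theta_i+\eta_i-\epsilon p_i. \tag{1}$$
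Here $\dot\theta_i$ is the frequency error, $p_i$ is the secondary input, $d_i,k_i>0$ and $\epsilon\ge0$. The constant vector $P^*$ of injection errors will be called the load. The injected power is
$$P_{e,i}(\theta)=\sum_ja_{ij}\sin(\theta_i-\theta_j),$$
so $\|P_e\|\le\Delta$. The vector field is globally Lipschitz, and solutions exist for all time. The *ultimate frequency error* of a solution is
$$\Omega\doteq\limsup_{t\to\infty}\|\dot\theta(t)\|.$$

**Assumption 2.1.** Except in Sections III-B and III-E, $d_i=d$ and $k_i=k$ for all $i$.

We have $P_e=\nabla U$ with $U(\theta)=-\sum_{i<j}a_{ij}\cos(\theta_i-\theta_j)$. The Hessian $H$ of $U$ satisfies
$$v^TH(\theta)v=\sum_{i<j}a_{ij}\cos(\theta_i-\theta_j)(v_i-v_j)^2. \tag{2}$$
Define
$$\rho\doteq\max_\theta\lambda_{\max}(-H(\theta)),\qquad \kappa\doteq k\rho,\qquad \gamma\doteq(\kappa-1)_+,\qquad \tau\doteq dk.$$

**Lemma 2.2.** We have $\Delta\le\rho\le\mu_n\le2\Delta$. If the graph is bipartite, in particular if it is radial, then $\rho=\mu_n$.

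*Proof.* By (2), $-H\preceq L$, and $\mu_n\le2\Delta$ by Gershgorin's theorem. Setting $\theta_i=\pi$ at a bus of weighted degree $\Delta$, and $\theta_j=0$ elsewhere, gives $H_{ii}=-\Delta$. In a bipartite graph, giving the two classes the phases $0$ and $\pi$ yields $H=-L$. ∎

Without leak, the time constant of the secondary loop is $\tau$. The shortest time constant of the primary loop, linearised at zero phase differences, is $d/\mu_n$. On a radial network, $\kappa\le1$ is therefore the inequality $\tau\le d/\mu_n$.

We now change coordinates. Let
$$\phi\doteq\theta+k(P^*-p),\qquad \Phi(\theta)\doteq\theta+kP_e(\theta),\qquad \nu\doteq\frac{\|\epsilon P^*-\eta\|+\epsilon\Delta}{1+\epsilon d}.$$
When $\epsilon=0$ and $\eta=0$, the variable $\phi$ is constant, a fact that underlies the convergence proofs in [18], [17]. In general it drifts.

**Lemma 2.3.** Every solution of (1) satisfies
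$$\tau\dot\theta=\phi-\Phi(\theta),\qquad \dot\phi=\epsilon p-\eta, \tag{3}$$
$$\limsup_{t\to\infty}\|\dot\phi\|\le\nu,\qquad \tau\Omega\le2\kappa+\tau\nu. \tag{4}$$

*Proof.* Equations (3) follow by substitution. With $w=\dot\phi$, (1) gives
$$\tau\dot p=P^*-p-P_e-dw,\qquad \tau\dot w=-(1+\epsilon d)w+\epsilon(P^*-P_e)-\eta. \tag{5}$$
The second equation yields the first bound in (4). The first equation then gives $\limsup\|P^*-p\|\le\Delta+d\nu$. Since $\tau\dot\theta=k(P^*-p-P_e)$ and $k\Delta\le\kappa$, the second bound follows. ∎

By (3), the frequency errors are small precisely when $\Phi(\theta)$ tracks $\phi$. We call $\Phi$ the *quasi-static map*.

## III. Frequency Regulation Analysis

We first bound $\Omega$ from above. We then study the quasi-static map for $\kappa>1$ and deduce that spikes persist. The last two subsections show that the upper bounds have the right order and remove Assumption 2.1.

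### A. Ultimate Bounds on the Frequency Errors

The function
$$V(\theta)\doteq\tfrac12(1+\gamma)|\theta|^2+kU(\theta)$$
is convex, and $\nabla V(\theta)=\Phi(\theta)+\gamma\theta$. For $\kappa\ge1$ its Hessian is singular somewhere. The next lemma shows that this degeneracy is never worse than quartic, whatever the network.

**Lemma 3.1.** For all $m,v\in\mathbb R^n$,
$$V(m+v)+V(m-v)-2V(m)\ge\sum_j\frac{v_j^4}{12+v_j^2}. \tag{6}$$
Consequently, with $R(s)\doteq5s^{1/3}+2s$, all $x,y\in\mathbb R^n$ satisfy
$$\|x-y\|\le R\big(\|\nabla V(x)-\nabla V(y)\|\big). \tag{7}$$

*Proof.* Apply the inequality $H(m)\succeq-\rho I$ to the complex vector with entries $z_j=\exp(\mathrm iv_j)-1$. We have $|z_j|^2=2-2\cos v_j$ and $|z_i-z_j|^2=2-2\cos(v_i-v_j)$. Hence
$$U(m+v)+U(m-v)-2U(m)=z^*H(m)z\ge-\rho\sum_j(2-2\cos v_j).$$
Since $\kappa\le1+\gamma$, the left side of (6) is at least $\sum_j(v_j^2-2+2\cos v_j)$.

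Now (6) follows from $\sin^2u\le3u^2/(3+u^2)$ with $u=v_j/2$. This last inequality is trivial for $u^2\ge3/2$. For $0<|u|<\pi$ it holds because the series $\sin^{-2}u=u^{-2}+\frac13+\cdots$ has positive coefficients.

For (7), let $x\ne y$ and put $m=(x+y)/2$, $v=(x-y)/2$, $r=\|x-y\|$ and $s=\|\nabla V(x)-\nabla V(y)\|$. By convexity, $(\nabla V(x)-\nabla V(y))^Tv$ is at least the left side of (6). Jensen's inequality for $t\mapsto t^2/(12+t)$ gives
$$\frac{sr}2\ge\frac{(r/2)^4}{12+(r/2)^2},\qquad\text{that is,}\qquad r^2(r-2s)\le96s.$$
Therefore $r\le(96s)^{1/3}+2s\le R(s)$. ∎

**Theorem 3.2.** Under Assumption 2.1, for all $d,k>0$, $\epsilon\ge0$ and $P^*,\eta\in\mathbb R^n$, every solution of (1) satisfies
$$\tau\Omega\le(120\,\tau\nu)^{3/5}+48\,\tau\nu+(120\,\gamma)^{3/2}. \tag{8}$$
If $\kappa<1$, it also satisfies
$$\Omega\le\frac{\nu}{1-\kappa}. \tag{9}$$
In particular, for $\kappa\le1$ and any fixed load, $\Omega\to0$ as $(\epsilon,\eta)\to0$, uniformly over all initial states.

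*Proof.* Differentiating (3) gives $\tau\ddot\theta=\dot\phi-D\Phi\,\dot\theta$, with $D\Phi\succeq(1-\kappa)I$. Together with (4), this proves (9).

For (8), measure time in units of $\tau$ and denote the corresponding derivative by a prime. Put $y=\phi+\gamma\theta$ and $g=\theta'=y-\nabla V(\theta)$. The number $G\doteq\limsup\|g\|=\tau\Omega$ is finite by (4), and we may assume it is positive. Fix $\bar G>G$ and $\beta>\tau\nu+\gamma G$. At all late times, $\|g\|\le\bar G$ and $\|y'\|\le\beta$.

The function $V$ is strictly convex and superlinear. Hence $x=(\nabla V)^{-1}(y)$ is well defined, and it is the gradient at $y$ of the convex conjugate of $V$. By (7), $\|x-\theta\|\le R(\bar G)$. Consider
$$E\doteq\tfrac1n\big[V(\theta)-V(x)+y^T(x-\theta)\big].$$
Convexity gives
$$0\le E\le\tfrac1ng^T(x-\theta)\le\bar GR(\bar G),$$
and differentiation gives
$$E'=-\|g\|^2+\tfrac1n(y')^T(x-\theta)\le-\|g\|^2+\beta R(\bar G). \tag{10}$$

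Since $g'=y'-\nabla^2V\,g$, the norm $\|g\|$ increases at rate at most $\beta$. Suppose that $\|g\|=G_1$ at a late time. Over the preceding interval of length $G_1/\beta$, the integral of $\|g\|^2$ is then at least $G_1^3/(3\beta)$. Integrating (10) over this interval yields
$$\frac{G_1^3}{3\beta}\le(\bar G+G_1)R(\bar G).$$
Let $G_1\to G$, $\bar G\to G$ and $\beta\to\tau\nu+\gamma G$. We obtain
$$G^2\le30\tau\nu\,G^{1/3}+12\tau\nu\,G+30\gamma\,G^{4/3}+12\gamma\,G^2.$$

If $\gamma\le1/48$, the last term is at most $G^2/4$. One of the other three is then at least $G^2/4$, which gives (8). If $\gamma>1/48$, then $2\kappa<98\gamma<(120\gamma)^{3/2}$, and (8) follows from (4). ∎

### B. Structure of the Quasi-Static Map

In this subsection $K=\operatorname{diag}\{k_i\}$ is any positive diagonal matrix, $\Phi(\theta)=\theta+KP_e(\theta)$ and $J\doteq\det D\Phi$. The map $\Phi$ differs from the identity by a bounded function, so it is proper. It also commutes with translations by $2\pi\mathbb Z^n$. The condition $\kappa\le1$ becomes
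$$K^{-1}+H(\theta)\succeq0\quad\text{for all }\theta. \tag{11}$$
A *lift* of a path $s\mapsto\phi(s)$ is a continuous path $x$ with $\Phi(x(s))=\phi(s)$. We use four classical results.

- **(F1)** If $u_1,\dots,u_r\in t\,\mathbb C[[t]]$, $r\ge1$, are linearly independent over $\mathbb Q$, then $\mathbb C(u_1,\dots,u_r,\exp u_1,\dots,\exp u_r)$ has transcendence degree at least $r+1$ over $\mathbb C$ [2].
- **(F2)** A non-isolated point of a real analytic set is the starting point of a nonconstant analytic arc in that set (curve selection, [4], [13]).
- **(F3)** For a $C^\infty$ map between manifolds, the image of the set where the differential has rank at most $r$ has Hausdorff dimension at most $r$ [8, 3.4.3].
- **(F4)** An $\mathcal H^{n-1}$-null subset of $\mathbb R^n$ has topological dimension at most $n-2$. A closed continuous map with finite fibres between subsets of $\mathbb R^n$ does not lower topological dimension. A set of topological dimension at most $n-2$ does not disconnect $\mathbb R^n$ [12, Chapters VII, VI and IV].

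**Lemma 3.3.** Every fibre of $\Phi$ is finite.

*Proof.* A fibre $\Phi^{-1}(\phi)$ is compact and analytic. If it is infinite, it contains a nonconstant analytic arc $\theta(t)$, by (F2). The series $\mathrm i(\theta_j(t)-\theta_j(0))$ generate a free abelian group with a basis $u_1,\dots,u_r$, where $r\ge1$.

Each $\exp(\pm\mathrm i\theta_j)$ belongs to the field $\mathbb F=\mathbb C(\exp u_1,\dots,\exp u_r)$. Since $\theta=\phi-KP_e(\theta)$ and $P_e$ is a trigonometric polynomial, each $\theta_j$ belongs to $\mathbb F$. Hence so does each $u_l$. The field in (F1) thus has transcendence degree at most $r$, a contradiction. ∎

**Lemma 3.4.** The map $\Phi$ has the following properties.

(a) If the sets $C_l$ are connected and $\operatorname{diam}\Phi(C_l)\to0$, then $\operatorname{diam}C_l\to0$.

(b) If $x_l$ are continuous paths and $\Phi\circ x_l$ converges locally uniformly on an interval, then a subsequence of $x_l$ converges to a lift of the limit.

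(c) The image of a closed nowhere dense set is closed and nowhere dense.

*Proof.* (a) Suppose that $\operatorname{diam}C_l\ge r>0$ along a subsequence. After translations by $2\pi\mathbb Z^n$, we may assume that some points of $C_l$ converge to a point $\theta$. By Lemma 3.3, some sphere about $\theta$ of radius less than $r/4$ misses the fibre of $\theta$. On that sphere, $|\Phi-\Phi(\theta)|$ has a positive minimum. The sets $C_l$ eventually meet the sphere, a contradiction.

(b) On compact intervals the paths $\Phi\circ x_l$ are bounded and equicontinuous. By properness and (a), so are the paths $x_l$. The Arzelà–Ascoli theorem applies.

(c) The image is closed because $\Phi$ is proper. The critical values form a closed null set. The set $\{J\ne0\}$ is covered by countably many closed balls, near each of which $\Phi$ is a diffeomorphism. The image is therefore meagre, and a closed meagre set is nowhere dense. ∎

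**Lemma 3.5.** If (11) fails, then $J$ takes both signs.

*Proof.* The function $J$ is analytic and $J(0)>0$. So there is a nonempty open set on which $J\neq0$ and $K^{-1}+H$ has a negative eigenvalue. Its image is open and contains a regular value $\phi$.

The points of $\Phi^{-1}(\phi)$ are the critical points of
$$W_\phi(\theta)\doteq U(\theta)+\tfrac12(\theta-\phi)^TK^{-1}(\theta-\phi). \tag{12}$$
One of them is not a local minimiser, and another is a global minimiser. Since $\Phi$ has degree one, the signs of $J$ over the fibre sum to one. Thus both signs occur. ∎

**Lemma 3.6.** Suppose that (11) fails. For almost every $b\in\mathbb R^n$ there are $c_0,\ell>0$ such that no continuous path $x:[0,\ell]\to\mathbb R^n$ satisfies
$$|\Phi(x(s))-\Phi(x(0))-sb|\le c_0\quad\text{for all }s\in[0,\ell]. \tag{13}$$

*Proof.* For $b\ne0$, let $\Pi_b$ be the orthogonal projection onto $b^\perp$. Let $\psi_t$ be the flow of the bounded smooth vector field $X\doteq(\operatorname{adj}D\Phi)\,b$. Since $D\Phi\,X=Jb$,
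$$\Phi(\psi_t\theta)=\Phi(\theta)+s(t)b,\qquad s(t)=\int_0^tJ(\psi_u\theta)\,du. \tag{14}$$
The field $X$ vanishes exactly where $D\Phi$ has rank at most $n-2$, or has rank $n-1$ and contains $b$ in its range. Equivalently,
$$X(\theta)=0\iff\operatorname{rank}\big(\Pi_bD\Phi(\theta)\big)\le n-2. \tag{15}$$

*Step 1: Choice of $b$.* Almost every $b$ has the following three properties.

1. Its entries are linearly independent over $\mathbb Q$.
2. It is a regular value of $\Psi(\theta,\tilde\theta,s)\doteq(\Phi(\tilde\theta)-\Phi(\theta))/s$, defined for $s\ne0$.
3. The set $\Phi(\{X=0\})$ is $\mathcal H^{n-1}$-null.

The first is clear, and the second is Sard's theorem. For the third, the image of $\{\operatorname{adj}D\Phi=0\}$ is $\mathcal H^{n-1}$-null by (F3). All zeros of $X$ lie in $\{J=0\}$. As $J$ is analytic and not identically zero, this set is covered by the countably many hypersurfaces $\{\partial^\alpha J=0,\ \nabla\partial^\alpha J\ne0\}$. Hence $\mathcal H^{n-1}$ is $\sigma$-finite on it. At each point where $\operatorname{adj}D\Phi\ne0$, we have $X\ne0$ for almost every $b$. By Fubini's theorem, for almost every $b$ the zeros of $X$ with $\operatorname{adj}D\Phi\ne0$ form an $\mathcal H^{n-1}$-null set. Its image under the Lipschitz map $\Phi$ is also null.

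Fix such a $b$, and define the closed, periodic, flow-invariant sets
$$Z_\pm\doteq\{\theta:\ \pm J(\psi_t\theta)\ge0\text{ for all }t\in\mathbb R\}.$$

*Step 2: The sets $Z_\pm$ are nowhere dense.* Suppose that one of them has nonempty interior $O$. By Lemma 3.5, $O$ is not dense, so $\partial O$ disconnects $\mathbb R^n$. The set $\partial O$ is closed, periodic, invariant and nowhere dense. By Lemma 3.4(c), $\Phi(\partial O)$ is closed, periodic and nowhere dense. By property 1 and Kronecker's theorem, it contains no ray parallel to $b$.

Take $\theta\in\partial O$ with $X(\theta)\ne0$. The function $s(t)$ in (14) is monotone, and it is bounded because there is no such ray. It is nonconstant by Lemma 3.3, so it has distinct limits $s_\pm$ as $t\to\pm\infty$. By Lemma 3.4(a), $\psi_t\theta$ converges to points $\theta_\pm$, which must be zeros of $X$. Moreover,
$$\Psi(\theta_-,\theta_+,s_+-s_-)=b.$$

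Let $Y_\pm$ be the range of $\Pi_bD\Phi(\theta_\pm)$. Property 2 gives $Y_-+Y_+=b^\perp$, and (15) gives $\dim Y_\pm\le n-2$. For $n=2$ this is impossible, so no such $\theta$ exists. For $n\ge3$ it gives
$$\dim(Y_-\cap Y_+)\le n-3.$$
On the manifold $\Psi^{-1}(b)$, applying $\Pi_b\Phi$ to the first or to the second argument defines the same smooth map. Its differential at $(\theta_-,\theta_+,s_+-s_-)$ therefore has range in $Y_-\cap Y_+$, and its value there is $\Pi_b\Phi(\theta)$. By (F3), all these values lie in one set of Hausdorff dimension at most $n-3$. The points $\Phi(\theta)$ thus lie in a set of Hausdorff dimension at most $n-2$.

Together with property 3, this shows that $\Phi(\partial O)$ is $\mathcal H^{n-1}$-null. By (F4), $\partial O$ cannot disconnect $\mathbb R^n$, a contradiction.

*Step 3: No ray in direction $b$ has a lift.* Suppose that $x$ lifts $\phi_0+sb$, $s\ge0$. Given any $\phi$, choose $s_l\to\infty$ and $z_l\in2\pi\mathbb Z^n$ with $\phi_0+s_lb-z_l\to\phi$. Lemma 3.4(b), applied to $x(s_l+\cdot)-z_l$, gives a lift $x_\phi$ of the whole line $\phi+\mathbb Rb$.

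For almost every $\phi$, the point $\Pi_b\phi$ is a regular value of $\Pi_b\Phi$. Then $\Gamma=\Phi^{-1}(\phi+\mathbb Rb)$ is a one-dimensional manifold. By (14) and (15), $X$ is tangent to $\Gamma$ and does not vanish on it, so the components of $\Gamma$ are orbits.

The path $x_\phi$ is injective and proper. Its image is therefore open and closed in $\Gamma$, and $x_\phi$ is a homeomorphism onto one orbit. Along this orbit $s(t)$ is monotone, so $J$ does not change sign and $x_\phi(0)\in Z_+\cup Z_-$. Hence $\Phi(Z_+\cup Z_-)$ contains almost every $\phi$. This contradicts Step 2 and Lemma 3.4(c).

*Step 4: Conclusion.* If the lemma failed for $b$, there would be paths satisfying (13) with $c_0\to0$ and $\ell\to\infty$. After translating and passing to a subsequence, their starting points converge. Lemma 3.4(b) then gives a lift of a ray, contrary to Step 3. ∎

### C. Persistence of Frequency Spikes

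**Theorem 3.7.** Let Assumption 2.1 hold and let $\kappa>1$. For almost every $b\in\mathbb R^n$ there are $c,\delta,\ell>0$, depending only on the network, $k$ and $b$, with the following property. If $\sigma>0$ and
$$|\epsilon P^*-\eta-\sigma b|+\epsilon\le\delta\sigma, \tag{16}$$
then every solution of (1) satisfies $\|\dot\theta(t)\|\ge c/d$ at some time in every interval of length $\ell/\sigma$.

*Proof.* Take $b,c_0,\ell$ from Lemma 3.6. Put
$$c_1=\min\Big\{1,\frac{c_0}{4k}\Big\},\qquad \delta=\frac{c_0}{2\ell(1+\sqrt n\Delta)},\qquad c=\frac{c_1}{\sqrt n}.$$
Suppose that $d|\dot\theta|\le c_1$ on $[t_0,t_0+\ell/\sigma]$. On this interval, (3) gives $|\phi-\Phi(\theta)|\le c_0/4$. Also,
$$\dot\phi=\epsilon P^*-\eta-\epsilon(P_e+d\dot\theta),$$
so (16) gives $|\dot\phi-\sigma b|\le(1+\sqrt n\Delta)\delta\sigma=c_0\sigma/(2\ell)$. The path $x(s)=\theta(t_0+s/\sigma)$ then satisfies (13), a contradiction. ∎

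**Corollary 3.8.** Let $\kappa>1$, and let $b,c,\delta$ be as in Theorem 3.7. Every solution has $\Omega\ge c/d$ in each of the following cases.

(a) *Large load and no bias:* $\eta=0$, $P^*=\lambda b$ with $\lambda\ge1/\delta$, and $\epsilon>0$ is arbitrary.

(b) *Any load and a bias of any size:* $P^*$ is arbitrary, $\eta=-\sigma b$ with $\sigma>0$, and $0\le\epsilon\le\delta\sigma/(1+|P^*|)$.

*Proof.* Both cases satisfy (16), with $\sigma=\epsilon\lambda$ in case (a). ∎

In case (a), the average frequency error converges to a value of order $\epsilon$, by [10]. The bound $c/d$ on the individual errors does not depend on $\epsilon$.

### D. Sharpness of the Ultimate Bounds

To bound $\Omega$ from below near $\kappa=1$, we need solutions that return repeatedly to a prescribed phase vector. For a unit vector $v$, define the convex cone
$$\mathcal C_v\doteq\{x:\ |x|\le2v^Tx\}.$$

**Lemma 3.9.** Let $\eta=0$, and fix the network, $d$ and a unit vector $v$. There is $\Lambda>0$ with the following property. For all $k>0$, $0<\epsilon\le1$ and $\theta^0\in\mathbb R^n$, some load with $|P^*|\le\Lambda$ admits a solution such that:

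(a) $\theta(0)=\theta^0$, $\theta$ is unbounded, and $(\theta\bmod2\pi,\,p)$ is periodic in time;

(b) $p(t)\in\mathcal C_v$, $v^Tp(t)\ge1$ and $|p(t)|\le\Lambda$ for all $t$.

*Proof.* Let $\mathcal B$ be the closed ball of radius $\sqrt n\Delta$ about the origin. Choose $b\in\mathbb Z^n$ with $b+2\mathcal B\subset\{x\in\mathcal C_v:v^Tx\ge1\}$, and put $T=2\pi/\epsilon$.

For $(\bar p,\tilde p_0)\in(b+\mathcal B)\times\mathcal B$, solve (1) with
$$P^*=(1+\epsilon d)\bar p,\qquad \theta(0)=\theta^0,\qquad p(0)=\bar p+\tilde p_0.$$
By (5), the function $\tilde p=p-\bar p$ satisfies $\tau\dot{\tilde p}=-(1+\epsilon d)\tilde p-P_e$, so it remains in $\mathcal B$. Hence the continuous map
$$(\bar p,\tilde p_0)\mapsto\Big(b-\frac1T\int_0^T\tilde p\,dt,\ \ \tilde p(T)\Big)$$
sends $(b+\mathcal B)\times\mathcal B$ into itself. By Brouwer's theorem it has a fixed point.

For the corresponding solution, $p(T)=p(0)$ and $\int_0^Tp\,dt=Tb$. Since $\dot\theta=k\dot p+\epsilon p$, we get $\theta(T)=\theta^0+2\pi b$, with $b\neq0$. Finally $p(t)\in b+2\mathcal B$, so $\Lambda=(1+d)(|b|+2\sqrt n\Delta)$ suffices. ∎

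**Theorem 3.10.** Let Assumption 2.1 hold, let $\eta=0$, and fix the network and $d$. For every sufficiently large $\Lambda$ there are $c,C,\delta_0>0$ such that, whenever $|\kappa-1|\le\delta_0$ and $0<\epsilon\le1$,
$$c\,\Xi\le\sup\Omega\le C\,\Xi,\qquad \Xi\doteq\frac{\epsilon}{(1-\kappa)_++\epsilon^{2/5}}+(\kappa-1)_+^{3/2}.$$
The supremum is over all loads with $|P^*|\le\Lambda$ and all solutions.

*Proof.* The upper bound follows from (8) and (9). For the lower bound we take $\delta_0\le1/2$. All constants below are independent of $\kappa$ and $\epsilon$.

Let $V_0(\theta)=\frac12|\theta|^2+U(\theta)/\rho$ and $S=\nabla^2V_0\succeq0$, so that
$$\Phi(\theta)=\kappa\nabla V_0(\theta)+(1-\kappa)\theta. \tag{17}$$
By the definition of $\rho$, there is $\theta^\circ$ at which $S_0=S(\theta^\circ)$ has a nontrivial kernel $N$. For $u\in N$, the nonnegative function $u^TS(\theta)u$ vanishes at $\theta^\circ$. Therefore
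$$D^3V_0(\theta^\circ)[u,u,\cdot]=0,\qquad u^TS(\theta)u\le C|u|^2|\theta-\theta^\circ|^2. \tag{18}$$
By (6) with $\kappa=1$, the quartic form $Q(u)=\frac1{24}D^4V_0(\theta^\circ)[u,u,u,u]$ is positive definite on $N$. Let $v$ maximise $Q$ on the unit sphere of $N$, and put $q=Q(v)$.

We use the solutions of Lemma 3.9 for this $v$. Time is again measured in units of $\tau$, with $g=\theta'$. Here we put $G=\max_t|g|=\sqrt n\,\tau\Omega$.

*Step 1: Some solution has $G\ge c\min\{\epsilon^{3/5},\epsilon/|1-\kappa|\}$.* Take $\theta^0=\theta^\circ$ and put $\alpha=\tau\epsilon$. By (3) and (17),
$$g'=\alpha p-(1-\kappa)g-\kappa Sg.$$
If $|1-\kappa|G>\alpha/2$, we are done. Otherwise let $T=8G/\alpha$. Multiply the equation by $v^T$ and by $g^T$, and integrate over $[0,T]$. This gives
$$\kappa\int_0^Tv^TSg\ge\frac{\alpha T}2-2G=2G,\qquad \kappa\int_0^Tg^TSg\le\frac{G^2}2+C\alpha GT\le CG^2.$$
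By (18), $\int_0^Tv^TSv\le CG^2T^3$. The Cauchy–Schwarz inequality now yields $G^2\le CG^4T^3$, that is, $\alpha^3\le CG^5$.

*Step 2: A fold of the limiting cubic map.* On $N$, let $F(\xi)=\nabla Q(\xi)-\xi$. The function $q|\xi|^4-Q(\xi)$ is nonnegative and vanishes on $\mathbb Rv$. Hence $F(tv)=(4qt^3-t)v$. Also, $DF(tv)$ preserves $N\cap v^\perp$ and is at most $(4qt^2-1)I$ on that subspace.

Put $t_0=(12q)^{-1/2}$ and $\xi_0=-t_0v$. For $\xi=\xi_0+av+\zeta$, with $\zeta\in N\cap v^\perp$ and $|\xi-\xi_0|=r$, we have
$$F(\xi)-F(\xi_0)=\big(4qa^3-a^2/t_0\big)v+A\zeta+O(r|\zeta|),$$
where $A\preceq-\frac23I$ acts on $N\cap v^\perp$. If this vector were in $\mathcal C_v$ and $r$ were small, we would have
$$\tfrac13|\zeta|+\frac{a^2}{2t_0}\le O(r|\zeta|),$$
which forces $a=0$ and $\zeta=0$. We can therefore fix $r>0$ such that $F(\xi)-F(\xi_0)$ stays at a positive distance from $\mathcal C_v$ on the sphere $|\xi-\xi_0|=r$.

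*Step 3: For small $\gamma>0$, some solution has $G\ge c\gamma^{3/2}$.* Take $\theta^0=\theta^\circ+\sqrt\gamma\,\xi_0$. We may assume that $G\le\gamma^{3/2}$. Let $t_1$ be the first time at which $|\theta-\theta^0|=r\sqrt\gamma$, and write
$$\theta(t_1)=\theta^\circ+\sqrt\gamma\,\xi+z,\qquad \xi\in N,\quad z\perp N.$$
By Lemma 3.9(b), the vector $x=\phi(t_1)-\phi(0)$ lies in $\mathcal C_v$. Since $\phi=\Phi(\theta)+g$, Taylor's formula with (17) and (18) gives
$$x=S_0z+\gamma^{3/2}\big(\hat F(\xi)-\hat F(\xi_0)\big)+O\big(\sqrt\gamma\,|z|+\gamma^2+G\big). \tag{19}$$
Here $\hat F(\xi)=\frac16D^4V_0(\theta^\circ)[\xi,\xi,\xi,\cdot]-\xi$, whose orthogonal projection onto $N$ is $F(\xi)$.

As $v^TS_0=0$, we have $|x|\le2v^Tx=O(\gamma^{3/2}+\sqrt\gamma|z|)$. By (19), the same bound holds for $S_0z$. Since $S_0$ is invertible on $N^\perp$, it follows for small $\gamma$ that $z=O(\gamma^{3/2})$. Hence $|\xi-\xi_0|=r+O(\gamma)$.

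The projection onto $N$ maps $\mathcal C_v$ into itself. Projecting (19) therefore gives
$$\operatorname{dist}\big(F(\xi)-F(\xi_0),\,\mathcal C_v\big)=O\big(\sqrt\gamma+G\gamma^{-3/2}\big).$$
By Step 2, the left side is bounded below for small $\gamma$. Thus $G\ge c\gamma^{3/2}$.

The lower bound of the theorem follows from Step 1 when $\kappa-1\le\epsilon^{2/5}$, and from Step 3 otherwise. ∎

### E. Non-Identical Gains and Inertia

We now consider the model
$$m_i\ddot\theta_i+d_i\dot\theta_i=P_i^*-P_{e,i}(\theta)-p_i,\qquad k_i\dot p_i=\dot\theta_i+\eta_i-\epsilon_ip_i, \tag{20}$$
with $m_i,\epsilon_i\ge0$ and $d_i,k_i>0$. It contains both (1) and the closed loop of [17].

**Theorem 3.11.** Fix the network, the coefficients $m_i,d_i,k_i$ and a load $P^*$. The supremum of $\Omega$ over all solutions of (20) tends to zero as $(\epsilon_1,\dots,\epsilon_n,\eta)\to0$ if and only if (11) holds.

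If (11) fails, regulation also fails without bias at large loads. Specifically, let $\eta=0$ and $\epsilon_i=\epsilon$. For almost every $b$ and all sufficiently large $\lambda$, the load $\lambda b$ gives a positive lower bound on $\Omega$ that holds for all solutions and all $\epsilon>0$.

*Proof.* Let $\mathsf M,\mathsf D,\mathsf E$ be the diagonal matrices with entries $m_i,d_i,\epsilon_i$. The variable $\phi=\theta+K(P^*-p)$ satisfies
$$\phi=\Phi(\theta)+K(\mathsf M\ddot\theta+\mathsf D\dot\theta),\qquad \dot\phi=\mathsf Ep-\eta.$$

*Sufficiency.* Suppose that (11) holds, but that along some sequence $(\mathsf E,\eta)\to0$ there are solutions with $\Omega$ bounded away from zero. Each bus is a linear system driven by the bounded signals $P_i^*-P_{e,i}$ and $\eta_i$. Its characteristic polynomial $(m_is+d_i)(k_is+\epsilon_i)+1$ is Hurwitz, also at $\epsilon_i=0$. Hence $(\dot\theta,p)$ has an ultimate bound that is uniform along the sequence.

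Shift each solution to a late time at which $\|\dot\theta\|\ge\Omega/2$, translate $\theta$ by an element of $2\pi\mathbb Z^n$, and pass to a limit. We obtain a solution on all of $\mathbb R$ with $\mathsf E=0$, $\eta=0$, bounded $(\dot\theta,p)$ and $\dot\theta(0)\ne0$. For this solution $\phi$ is constant, so $\theta$ is bounded. It satisfies
$$\mathsf M\ddot\theta+\mathsf D\dot\theta=-\nabla W_\phi(\theta),$$
with $W_\phi$ as in (12).

The energy $\frac12\dot\theta^T\mathsf M\dot\theta+W_\phi$ has derivative $-\dot\theta^T\mathsf D\dot\theta$. By LaSalle's principle, the limit sets in both time directions consist of equilibria. By (11), $W_\phi$ is convex, so all equilibria have the same energy. The energy is therefore constant and $\dot\theta\equiv0$, a contradiction.

*Necessity.* Suppose that (11) fails, and take $b,c_0,\ell$ from Lemma 3.6. Assume that $\mathsf EP^*-\eta=\sigma b$ with $\sigma>0$, and that $|\dot\theta|\le h\le1$ for all $t\ge t_0$. Let a bar denote the average over $[t,t+1]$. Then
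$$\bar\phi(t)=\Phi(\theta(t))+O(h),\qquad \bar p=P^*+O(1),\qquad \dot{\bar\phi}=\sigma b+O(\max_i\epsilon_i).$$
The constants depend only on the network and on $m_i,d_i,k_i$. If $h$ and $\max_i\epsilon_i/\sigma$ are below a fixed positive number, then $x(s)=\theta(t_0+s/\sigma)$ satisfies (13), which is impossible.

Thus $\Omega$ has a fixed positive lower bound whenever $\max_i\epsilon_i/\sigma$ is small. Taking $\mathsf E=0$ and $\eta=-\sigma b$ with $\sigma\to0$ proves necessity. Taking $\eta=0$, $P^*=\lambda b$ and $\sigma=\epsilon\lambda$ proves the last statement. ∎

## IV. Examples

Consider first the three-bus network of [10], with $a_{12}=2$, $a_{13}=5$, $a_{23}=0$, $d=1$ and $P^*=[1\ 2\ 3]^T$. It is radial, so $\rho=\mu_3=7+\sqrt{19}$ and the threshold is $1/\rho\approx0.088$.

The value $k=1$ used in [10] gives $\kappa\approx11.4$. By Corollary 3.8(b), an arbitrarily small bias in almost any direction makes every trajectory spike, once the leak is small enough. The lower bound on the spikes does not depend on the size of the bias.

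With $k=0.04$ we have $\kappa\approx0.454$. Since $\Delta=7$ and $\|P^*\|=\sqrt{14/3}$, inequality (9) gives
$$\Omega\le17\,\epsilon+1.84\,\|\eta\|$$
for every initial state, leak and bias. The two tunings have the same synchronous solutions, because $k$ does not enter the steady-state equations.

For two buses, the classical stick-slip argument gives an explicit spike height. Here $\kappa=2ka_{12}$. With $\vartheta=\theta_1-\theta_2$ and $\chi=\phi_1-\phi_2$, equation (3) becomes
$$\tau\dot\vartheta=\chi-(\vartheta+\kappa\sin\vartheta).$$
Let $\kappa>1$ and $\epsilon(P_1^*-P_2^*)-(\eta_1-\eta_2)>2\epsilon a_{12}$. By (5), $\chi$ eventually increases without bound, so $\vartheta\to\infty$.

When $\vartheta$ first reaches a distant local maximiser of $\vartheta+\kappa\sin\vartheta$, the variable $\chi$ is at least the local maximum value. At the next local minimiser, $\tau\dot\vartheta$ is therefore at least the difference between the two extreme values. Since $\|\dot\theta\|\ge|\dot\vartheta|/2$,
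$$\tau\Omega\ge\sqrt{\kappa^2-1}-\arccos(1/\kappa).$$
The right side is asymptotic to $\frac{2\sqrt2}3(\kappa-1)^{3/2}$ as $\kappa\downarrow1$, in agreement with Theorem 3.10.

## V. Conclusions

For lossless microgrids with constant voltages, global frequency regulation by decentralised integrators survives small leaks and biases exactly when $K^{-1}+H(\theta)$ is positive semidefinite for all $\theta$. With identical gains this is the condition $k\rho\le1$, and near this threshold the worst-case error follows the same scaling law on every connected network. By Lemma 2.2, the rule $k\le1/(2\Delta)$ is sufficient and is conservative by a factor of at most two.

These results concern frequencies only. Below the threshold, lines may still slip slowly, and synchronisation requires further conditions [6]. Above it, the spike height in Theorem 3.7 comes from a compactness argument and is not explicit. Computing it for general networks, and allowing line losses or voltage dynamics, remain open.
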